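# The optimal trade-off between shots and gates for fermionic energy estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matchgate shadows estimate the energy of a $k$-body Hamiltonian $H$ on $n$ fermionic modes to precision $\varepsilon$ from $\mathcal O(n^k\|H\|_\infty^2/\varepsilon^2)$ shots. We determine how much can be saved, in the worst case, by tailoring the measurements to $H$. Fix $k\ge2$ and let $\varepsilon/\|H\|_\infty$ be small. Suppose that copies are measured one at a time, without mid-circuit feed-forward, using on average $G\gtrsim n\log n$ two-qubit gates each. Up to polylogarithmic factors in $n$, the optimal number of shots is then $\min\{n^k,\,1+n^{2k-1}/G\}\,\|H\|_\infty^2/\varepsilon^2$. For two-body Hamiltonians, tailored matchgate circuits reduce the shot count from order $n^2$ to order $n$. In the worst case no single-copy Gaussian measurement does better, even with ancillas and feed-forward. The upper bounds come from a new inequality between the operator norm of a fermionic Hamiltonian and the nuclear norms of its coefficient tensor.

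## I. Introduction

Quantum processors now have enough qubits to hold electronic states that are difficult to treat classically. Preparing such a state is only part of the work, however. Its energy must then be read out, and the number of repetitions this takes has long been recognised as an obstacle [1].

Three approaches are common. The first is classical shadows [2], and in particular matchgate shadows [3, 4], for which West *et al.* [5] recently proved the variance bound $\mathcal O(n^k\|H\|_\infty^2)$. This is tight for the shadow estimator, but the example that saturates it, a single Majorana monomial, is easy to measure directly. Other lower bounds of order $n^k$ concern estimating all monomials at once [6, 7]. The second approach chooses the measurement bases to suit the Hamiltonian [8, 9]. It works well numerically, and the optimal cost over a given finite list of settings can be certified [10], but we know of no general operator-norm guarantee that improves on Ref. [5]. The third uses time evolution under $H$ to exchange shots for longer circuits [11, 12]. With randomised evolution [13–15], its cost is set by the one-norm of a decomposition of $H$ into unitaries, a quantity usually minimised numerically [16, 17].

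In this work we find the worst-case cost of the task itself, up to logarithmic factors, for single-copy measurement circuits without feed-forward. The bound of Ref. [5] turns out to be optimal among all such circuits with up to $n^{k-1}/\log n$ gates. Beyond that size the shot count falls in inverse proportion to the gate count. It becomes independent of $n$ at about $n^{2k-1}$ gates, a factor $n$ below the number of terms in a generic $H$. For two-body Hamiltonians we also determine the worst-case cost of single-copy Gaussian measurements up to a constant, and find it to be a factor $n$ below that of shadows.

## II. Preliminaries

We encode $n$ modes in $n$ qubits by the Jordan–Wigner transformation, with Majorana operators $\gamma_1,\dots,\gamma_N$, where $N=2n$. For $v\in\mathbb R^N$ put $\gamma(v)=\sum_\mu v_\mu\gamma_\mu$. Let $\mathcal L_d$ be the real span of the Hermitian Majorana monomials of degree $d$. A Hamiltonian is *$k$-body* if $H=\sum_{j=0}^kH_{2j}$ with $H_{2j}\in\mathcal L_{2j}$. A Gaussian unitary, or matchgate circuit, rotates the vectors $v$. It is a product of $\mathcal O(n^2)$ Givens rotations $e^{\theta\gamma_\mu\gamma_{\mu+1}}$, each acting on at most two qubits.

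We write $\tau=2^{-n}\operatorname{Tr}$ and $\|X\|_2^2=\tau(X^\dagger X)$. The operator norm is $\|\cdot\|_\infty$, taken on the whole Fock space for Hamiltonians. For coefficient arrays, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and nuclear norms. Constants $c,C>0$ depend only on $k$ and may change from line to line.

For $k\le n/2$, Ref. [5] shows that measuring the pairs in a uniformly random perfect matching of the Majoranas gives an unbiased estimator $\hat h$ of $\operatorname{Tr}(\rho H)$ with

$$
\operatorname{Var}[\hat h]\le\frac32\Big(\sum_{j=1}^k a_{n,j}^{-1/2}\|H_{2j}\|_\infty\Big)^2,\qquad a_{n,j}=\binom nj\Big/\binom{2n}{2j}.\tag{1}
$$

We compare this with the following general model. An *$(\mathsf S,G)$-protocol* measures $\mathsf S$ copies of an unknown state $\rho$, one at a time. In each shot it appends ancillas in the state $|0\rangle$, applies arbitrary one- and two-qubit gates with any connectivity, and measures every qubit. The circuit may depend on $H$, on random bits and on earlier shots. For every $\rho$, the expected total number of gates is at most $\mathsf SG$. Classical computation is free. The protocol has *precision* $\varepsilon$ if, for every $\rho$, its output is within $\varepsilon$ of $\operatorname{Tr}(\rho H)$ with probability at least $2/3$.

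We also consider *adaptive Gaussian measurements*. These act on one copy and any number of vacuum ancilla modes by a finite sequence of Gaussian unitaries and occupation-number measurements. Each step may depend arbitrarily on earlier outcomes, and gates are not counted.

Finally, a *rotated monomial* is a Hermitian unitary $P=\pm i^j\gamma(v_1)\cdots\gamma(v_{2j})$ with $1\le j\le k$ and orthonormal $v_1,\dots,v_{2j}$. The *one-norm* $\lambda(H)$ is the least value of $\sum_rc_r$ over decompositions $H-\tau(H)=\sum_rc_rP_r$ with $c_r\ge0$. The Cauchy–Schwarz inequality gives $\lambda(H)\le Cn^{k-1/2}\|H\|_\infty$.

## III. Results

Throughout, $\ell=1$ for $k\le2$ and $\ell=\log^kn$ for $k\ge3$.

**Theorem 1.** *Fix $k\ge2$, and let $n\ge C$ and $0<\varepsilon\le c$.*

*(a) If $G\ge Cn\log n$, every $k$-body Hamiltonian with $\|H\|_\infty\le1$ has an $(\mathsf S,G)$-protocol of precision $\varepsilon$ with*

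$$
\mathsf S\le\frac C{\varepsilon^2}\min\Big\{n^k,\ 1+\frac{n^{2k-1}\ell^2}{G}\Big\}.
$$

*(b) There is a number-conserving $H\in\mathcal L_{2k}$ with $\|H\|_\infty=1$ such that, for all $G>0$, every $(\mathsf S,G)$-protocol of precision $\varepsilon$ has*

$$
\mathsf S\ge\frac c{\varepsilon^2}\min\Big\{n^k,\ 1+\frac{n^{2k-1}}{G\log n}\Big\}.
$$

The longer circuits in part (a) are not Gaussian. For two-body Hamiltonians, however, matchgates alone attain the bound at $G\sim n^2$.

**Theorem 2.** *(a) For every two-body $H$ there is a distribution of Gaussian unitaries on the $n$ modes, and an estimator $\hat h$ computed from one subsequent computational-basis measurement, such that for every state*

$$
\mathbb E[\hat h]=\operatorname{Tr}(\rho H),\qquad\operatorname{Var}[\hat h]\le Cn\|H\|_\infty^2 .
$$

*(b) For $n\ge C$ and $0<\varepsilon\le c$, there is a number-conserving two-body $H$ with $\|H\|_\infty=1$ for which every protocol of precision $\varepsilon$ built from adaptive Gaussian measurements needs $cn/\varepsilon^2$ shots.*

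Both upper bounds rest on a tensor inequality, Proposition 3 of Appendix A. It also fixes the worst-case one-norm up to the factor $\ell$.

**Theorem 3.** *For $n\ge C$, every $k$-body Hamiltonian satisfies $\lambda(H)\le Cn^{k-1}\ell\,\|H\|_\infty$. The Hamiltonian of Theorem 1(b) has $\lambda(H)\ge cn^{k-1}\|H\|_\infty$.*

*Proof of Theorems 1–3 (sketch).* Full proofs are in the appendices. We first show that $H-\tau(H)$ is a sum of products $AB$ of two *odd* polynomials, with $\sum\|A\|_2\|B\|_2\le C\ell\|H\|_\infty$. This is a fermionic counterpart of the mixed-norm inequalities of Bohnenblust and Hille [18]. By duality, it amounts to constructing states of high energy. We pair the Majoranas with auxiliary ones and then apply a non-Gaussian rotation, as Hastings and O'Donnell did for the random SYK model [19]. To treat arbitrary coefficients, we rewrite the resulting energy as an infinite-temperature correlation function, whose derivatives can be controlled in the 2-norm.

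In each of $A$ and $B$, one Majorana can absorb a sum over its index, which saves a factor $\sqrt n$ twice and gives Theorem 3. Randomised evolution with $m$ rotations, each of $\mathcal O(n)$ gates, then has variance $\mathcal O(1+\lambda^2/m)$ when $\|H\|_\infty\le1$. Together with Eq. (1) this gives Theorem 1(a).

For Theorem 2(a) we write the quartic part of $H$ as a sum of terms $i\gamma_a\gamma_bQ_{ab}$ with $Q_{ab}$ quadratic, and measure one term in each shot. The tensor inequality and the noncommutative Grothendieck inequality together supply the bases and the sampling weights.

The lower bounds use a single Majorana multiplied by a random polynomial of degree $2k-1$. Its operator norm is comparable to its 2-norm, yet it has of order $n^{2k-1}$ independent coefficients. A fixed measurement captures the weight of $\mathcal O(n^{k-1})$ of them, and optimising over circuits of $G$ gates adds only $\mathcal O(G\log n)$ more. ∎

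Since a matchgate circuit has $\mathcal O(n^2)$ gates, we obtain the following.

**Corollary 1.** *Suppose each shot consists of one Gaussian unitary on the $n$ modes and a computational-basis measurement. For large $n$ and small $\varepsilon/\|H\|_\infty$, the optimal worst-case shot count, in units of $\|H\|_\infty^2/\varepsilon^2$, is $\Theta(n)$ for $k=2$, lies between $cn^3/\log n$ and $Cn^3$ for $k=3$, and is $\Theta(n^k)$ for $k\ge4$.*

## IV. Application to electronic structure

An electronic Hamiltonian in any basis of $n$ spin orbitals is two-body, so our upper bounds apply without any assumption of sparsity or low rank. The table gives orders of growth, with shots in units of $\|H\|_\infty^2/\varepsilon^2$.

| Protocol | Gates per shot | Shots | Lower bound at this circuit size |
|---|---|---|---|
| Matchgate shadows [5] | $n\log n$ | $n^2$ | $n^2/\log^2n$ |
| Tailored matchgates (Theorem 2) | $n^2$ | $n$ | $n/\log n$ |
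| Randomised evolution (Theorem 1) | $n^3$ | $1$ | $1$ |

For $Cn\log n\le G\le n^3$, the optimal total number of measurement gates lies between $cn^3/\log n$ and $Cn^3$ in the same units. When state preparation is expensive, one can therefore reduce the number of preparations at almost no cost in measurement gates. The lower bounds concern the worst two-body Hamiltonian, and structured models can be much cheaper.

## V. Discussion

We have determined the worst-case trade-off between shots and gates for single-copy fermionic energy estimation without feed-forward. The remaining gap is one logarithm for two-body Hamiltonians and a power of a logarithm in general. Our constants are large and unoptimised, so the results concern scaling. For a given Hamiltonian, the tensor decomposition of Appendix A is a semidefinite program, and can be evaluated directly.

Three questions remain. It would be interesting to know whether the factor $\ell$ can be removed for $k\ge3$. The counting argument behind Theorem 1(b) covers neither joint measurements on several copies nor feed-forward with free classical computation, and either may change the trade-off. Finally, when there are far fewer electrons than orbitals, one would like bounds in terms of the norm on a sector of fixed particle number.

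## Appendix A: Some tensor norms

A *colouring* is a partition of the Majoranas into classes $\mathcal C_1,\dots,\mathcal C_{2k}$. A real tensor $T\in\bigotimes_i\mathbb R^{\mathcal C_i}$ defines the *coloured Hamiltonian*

$$
H_T=i^k\sum_{\mathbf a}T_{\mathbf a}\gamma_{a_1}\cdots\gamma_{a_{2k}}=\sum_{a\in\mathcal C_1}i\gamma_aB_a .
$$

The $B_a$ are odd and Hermitian, and $\sum_a\|B_a\|_2^2=\|T\|_F^2=\|H_T\|_2^2$. We may change the orthonormal basis within each class. Reordering the classes changes at most the sign of $H_T$.

**Lemma 1.** *If $H$ is $k$-body, then $\|H_{2j}\|_\infty\le C\|H\|_\infty$. Moreover $H=\tau(H)+\sum_rw_rH_r$, where $w_r\ge0$, $\sum_rw_r\le C$, and each $H_r$ is coloured, of degree at most $2k$, with $\|H_r\|_\infty\le\|H\|_\infty$.*

*Proof.* Flipping the signs of any set of Majoranas is a unitary conjugation. Flipping each independently with probability $(1-s)/2$ sends $H$, on average, to $\sum_js^{2j}H_{2j}$. This polynomial therefore has norm at most $\|H\|_\infty$ for $s\in[-1,1]$, and Lagrange interpolation bounds its coefficients.

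For a colouring $\chi$ with $2j$ classes, let $H_\chi$ collect the terms of $H_{2j}$ with one index in each class. These are exactly the terms that are odd under the flip of every class. Hence $H_\chi$ is a signed average of conjugates of $H_{2j}$, and $\|H_\chi\|_\infty\le\|H_{2j}\|_\infty$. For a uniformly random colouring, $\mathbb E H_\chi=(2j)!\,(2j)^{-2j}H_{2j}$. Rescaling gives the claim. ∎

Next adjoin $N$ further Majoranas $\gamma'_\mu$. The *mirror state* $|\Phi\rangle$ is the Gaussian state with $\gamma'_\mu|\Phi\rangle=i\gamma_\mu|\Phi\rangle$ for all $\mu$. Every nonconstant monomial in the $\gamma_\mu$ anticommutes with one of its stabilisers $-i\gamma_\mu\gamma'_\mu$. Thus $\langle\Phi|X|\Phi\rangle=\tau(X)$ for every polynomial $X$ in the $\gamma_\mu$.

**Lemma 2.** *For every even unitary $U$ and all $s_a\in[-1,1]$,*

$$
\Big|\sum_{a\in\mathcal C_1}s_a\,\tau(U\gamma_aU^\dagger B_a)\Big|\le\|H_T\|_\infty .
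$$

*Proof.* Put $H'=\sum_as_a\,i\gamma'_aB_a$. When every $s_a=\pm1$, this is $H_T$ written in another set of Majoranas, and has the same norm. By convexity, $\|H'\|_\infty\le\|H_T\|_\infty$ in general. Since $U$ commutes with $\gamma'_a$ and $\langle\Phi|i\gamma'_a=\langle\Phi|\gamma_a$, the sum equals $\langle\Phi|U^\dagger H'U|\Phi\rangle$. ∎

For a set $I$ of colours, let $T_{[I]}$ be $T$ viewed as a matrix whose rows are indexed by the colours in $I$. Define

$$
\|T\|_*=\min\Big\{\sum_{|I|\text{ odd}}\big\|T^I_{[I]}\big\|_1\ :\ T=\sum_{|I|\text{ odd}}T^I\Big\}.
$$

**Proposition 3.** $\|T\|_*\le C\ell\,\|H_T\|_\infty$.

*Proof.* For $k=1$, the singular value decomposition gives $\|T\|_*=\|H_T\|_\infty$. The case $k=2$ is deferred to Appendix D. Here we prove the bound with the factor $\log^kn$.

By duality there is a tensor $W$ with $\langle W,T\rangle=\|T\|_*$ and $\|W_{[I]}\|_\infty\le1$ whenever $|I|$ is odd. Let $K=H_W=\sum_ai\gamma_aK_a$. We claim that every $X$ of degree at most $D$ satisfies

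$$
\|[K,X]\|_2\le4^k(D+2k)^k\|X\|_2 .\tag{A1}
$$

Identify the operators, under the inner product $\tau(Y^\dagger X)$, with a Fock space of $N$ modes whose occupation states are the ordered monomials. Degree becomes particle number, and left multiplication by $\gamma_\mu$ becomes $\psi_\mu+\psi_\mu^\dagger$, where $\psi_\mu$ is an annihilation operator. An even monomial anticommutes with another monomial exactly when they share an odd number of indices. Hence $[K,\cdot\,]$ is twice the sum, with phases, of the $2^{2k-1}$ maps

$$
L_I=\sum_{\mathbf a}W_{\mathbf a}\prod_{i\notin I}\psi^\dagger_{a_i}\prod_{i\in I}\psi_{a_i},\qquad|I|\text{ odd}.
$$

For $Y$ of degree at most $D+2k$,

$$
|\langle Y,L_IX\rangle|\le\|W_{[I]}\|_\infty\Big(\sum_{\mathbf a_{I^c}}\Big\|\prod_{i\notin I}\psi_{a_i}Y\Big\|_2^2\Big)^{1/2}\Big(\sum_{\mathbf a_I}\Big\|\prod_{i\in I}\psi_{a_i}X\Big\|_2^2\Big)^{1/2}\le(D+2k)^k\|Y\|_2\|X\|_2 ,
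$$

because each sum is the expectation of a product of number operators. This proves Eq. (A1).

Now let $f(\theta)=\sum_a\tau(e^{i\theta K}\gamma_ae^{-i\theta K}B_a)$. This function is real, and $|f|\le\|H_T\|_\infty$ on $\mathbb R$ by Lemma 2. Since $i[K,\gamma_a]=2K_a$, we have $f'(0)=2\langle W,T\rangle$. Moving the evolution onto $B_a$ and iterating Eq. (A1) gives

$$
|f^{(r)}(\theta)|\le\sum_a\|\operatorname{ad}_K^rB_a\|_2\le\big(8k(r+1)\big)^{kr}\sqrt N\,\|H_T\|_\infty .
$$

The Landau–Kolmogorov inequality [20] states that $\sup|f'|\le\frac\pi2(\sup|f|)^{1-1/r}(\sup|f^{(r)}|)^{1/r}$ on $\mathbb R$, for $r\ge2$. Taking $r=\lceil\log_2N\rceil$ completes the proof. ∎

## Appendix B: Proof of the upper bounds

### 1. The one-norm in Theorem 3

By Lemma 1 it suffices to treat $H_T$. Singular value decompositions express $T$ as a combination of products $x\otimes y$ of unit tensors on $I$ and $I^c$, with total weight $\|T\|_*$. Expand $x=\sum_{\mathbf b}e_{\mathbf b}\otimes v_{\mathbf b}$ in the standard basis of all but one of its colours. Cauchy–Schwarz gives $\sum_{\mathbf b}|v_{\mathbf b}|\le N^{(|I|-1)/2}$. The same expansion of $y$ costs $N^{(2k-|I|-1)/2}$. Vectors of different colours are orthogonal, so every resulting term is a multiple of a rotated monomial. Thus $\lambda(H_T)\le N^{k-1}\|T\|_*$, and Proposition 3 applies. ∎

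### 2. Theorem 1(a)

We may assume $\tau(H)=0$, at the cost of a factor two in the norm. By Chebyshev's inequality, it suffices to give unbiased one-shot estimators with the required variances.

*Short circuits.* Eq. (1) and Lemma 1 give variance $Cn^k$. It remains to measure an arbitrary perfect matching with $\mathcal O(n\log n)$ gates.

The matching and the standard one, $\{2j-1,2j\}$, together form disjoint cycles. By permuting modes and exchanging Majoranas within modes, we can place each cycle on consecutive modes $p,\dots,q$, with pairs $\{2j,2j+1\}$ for $p\le j<q$ and $\{2q,2p-1\}$. A cyclic shift of the Majoranas in each block, using $\mathcal O(n)$ Givens rotations in total, then gives the standard matching.

A permutation of modes takes $\mathcal O(n\log n)$ gates [21], as we recall. It permutes the qubits and multiplies $|x\rangle$ by $(-1)^{\sum x_ix_j}$, summed over inverted pairs. Split the modes into two halves, list the right half in order of destination, and compute its prefix parities in place with CNOT gates. Each left mode is inverted with a prefix, so one CZ gate per left mode supplies the sign between the halves. Undo the CNOT gates and recurse on each half.

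*Long circuits.* Write $H=\lambda\,\mathbb E P$, where $\lambda=\lambda(H)$ and $P$ is a random rotated monomial. A controlled $e^{i\phi P}$ takes $Cn$ gates, since $Cn$ Givens rotations map $P$ to $\pm Z_1\cdots Z_j$.

Fix a smooth, odd, compactly supported function equal to $x$ on $[-1,1]$. Its sine transform gives a real Schwartz function $g$ with

$$
H=R\int g(t)\sin(tH/R)\,dt\qquad\text{for all }R\ge1 .
$$

Sample $t$ with density $|g|/\!\int\!|g|$. Put $\nu=\max\{1,(\lambda t/R)^2\}$, and choose $|\phi|\le\pi/2$ with $\nu\sin\phi=\lambda t/R$. Following Granet and Dreyer [15], let $U$ be a product of a Poisson number, of mean $\nu$, of independent rotations $e^{i\phi P}$. Then

$$
\mathbb E\,U=\exp\big[\nu(\mathbb E\,e^{i\phi P}-1)\big]=e^{-\nu(1-\cos\phi)}e^{itH/R},\qquad\nu(1-\cos\phi)\le\nu\sin^2\phi\le1 .
$$

A Hadamard test returns a sign with mean $\operatorname{Im}\operatorname{Tr}(\rho U)$. Multiplying it by $R\,e^{\nu(1-\cos\phi)}\operatorname{sgn}g(t)\int|g|$ gives an unbiased estimator bounded by $CR$. The expected number of gates is at most $C_1n(1+\lambda^2/R^2)$ for some constant $C_1$. For $G\ge2C_1n$, take $R^2=\max\{1,2C_1n\lambda^2/G\}$ and apply Theorem 3. ∎

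### 3. Theorem 2(a)

We use two known results. The first is the noncommutative Grothendieck inequality [22]. For a bounded bilinear form $V$ on a pair of $C^*$-algebras, there are states $\varphi_1,\dots,\varphi_4$ with

$$
|V(x,y)|\le\|V\|\big(\varphi_1(xx^*)+\varphi_2(x^*x)\big)^{1/2}\big(\varphi_3(yy^*)+\varphi_4(y^*y)\big)^{1/2}.\tag{B1}
$$

The second follows from Lemmas 2.6 and 3.2 of Parekh [23]. For any $Q_r\in\mathcal L_2$,

$$
\Big\|\sum_rQ_r^2\Big\|_\infty\le\max_{|g\rangle\text{ Gaussian}}\sum_r\langle g|Q_r|g\rangle^2+4\sum_r\|Q_r\|_2^2 .\tag{B2}
$$

A quadratic Hamiltonian is diagonal in a Gaussian basis. Sampling a term in Lemma 1, it therefore suffices to obtain second moment $Cn$ for

$$
H_T=\sum T_{abcd}(i\gamma_a\gamma_b)(i\gamma_c\gamma_d),\qquad\|H_T\|_\infty\le1 .
$$

We view $T$ as a matrix with rows $ab$ and columns $cd$.

*Weights.* For any real contractions $x,y$ there is a mixed Gaussian state with $\langle i\gamma_a\gamma_b\rangle=x_{ab}$, $\langle i\gamma_c\gamma_d\rangle=y_{cd}$ and no other covariances. Its energy is $\langle x,Ty\rangle$, so $|\langle x,Ty\rangle|\le1$. The complex extension of this form has norm at most 4. Pad the matrices to squares and apply Eq. (B1). This gives real positive semidefinite matrices $\sigma_i$ on $\mathbb R^{\mathcal C_i}$, of trace at most one, such that for real $x,y$,

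$$
|\langle x,Ty\rangle|\le4\,\langle x,(\sigma_1\otimes1+1\otimes\sigma_2)x\rangle^{1/2}\langle y,(\sigma_3\otimes1+1\otimes\sigma_4)y\rangle^{1/2}.
$$

By Proposition 3, $T=\sum_{i=1}^4T^i$, where each $\sigma_i'=(T^i_{[i]}T^{i\,\top}_{[i]})^{1/2}$ has trace at most $C$. Set

$$
p_i=4\sigma_i+\sigma_i'+1/N,\qquad u=p_1\otimes1+1\otimes p_2,\qquad w=p_3\otimes1+1\otimes p_4 .
$$

Then $\operatorname{Tr}p_i\le C$, and $M=u^{-1/2}Tw^{-1/2}$ is a contraction. Write $M=X_0+Y_0$, with $X_0$ coming from $T^1+T^2$ and $Y_0$ from $T^3+T^4$. Since $\operatorname{Tr}(p_i^{-1}\sigma_i'^2)\le\operatorname{Tr}\sigma_i'$, we have $\|X_0w^{1/2}\|_F\le C$ and $\|u^{1/2}Y_0\|_F\le C$.

*Truncation.* We also need the two parts to be bounded in operator norm, and truncate in the spirit of Ref. [24]. Let $e$ and $f$ be the spectral projections of $X_0^\top X_0$ and $Y_0Y_0^\top$ onto eigenvalues above one. Put

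$$
X=Me+(1-f)X_0(1-e),\qquad Y=fM(1-e)+(1-f)Y_0(1-e).
$$

Then $X+Y=M$, and each of the four summands is a contraction. Also

$$
X^\top X\le2e+2(1-e)X_0^\top X_0(1-e)\le2X_0^\top X_0 ,
$$

and likewise $YY^\top\le2Y_0Y_0^\top$. Thus $\|X\|_\infty\le2$ and $\|Xw^{1/2}\|_F\le C$. The same holds for $Y^\top$ with $u$ in place of $w$. We estimate one of the two parts according to a fair coin, and by symmetry treat only $X$.

*Estimator.* Work in the eigenbases of the $p_i$, so that $u$ and $w$ are diagonal. The part of $H_T$ coming from $X$ is

$$
\sum_{ab}\sqrt{u_{ab}}\;i\gamma_a\gamma_b\,Q_{ab},\qquad Q_{ab}=\sum_{cd}X_{ab,cd}\sqrt{w_{cd}}\;i\gamma_c\gamma_d .
$$

Let $Z=\operatorname{Tr}u\le Cn$. Choose $(a,b)$ with probability $u_{ab}/Z$, and measure $Zu_{ab}^{-1/2}\,i\gamma_a\gamma_bQ_{ab}$. This operator is diagonal in a Gaussian basis, because $Q_{ab}$ is quadratic in Majoranas other than $\gamma_a,\gamma_b$. The estimator is unbiased, with second moment $Z\operatorname{Tr}(\rho\sum_{ab}Q_{ab}^2)$.

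In any state the covariance block $y_{cd}=\langle i\gamma_c\gamma_d\rangle$ is a contraction. Hence

$$
\sum_{ab}\langle Q_{ab}\rangle^2=\|Xw^{1/2}y\|_F^2\le4\operatorname{Tr}(p_3)+4\operatorname{Tr}(p_4)\le C .
$$

Also $\sum_{ab}\|Q_{ab}\|_2^2=\|Xw^{1/2}\|_F^2\le C$. By Eq. (B2), the second moment is at most $CZ\le Cn$. ∎

## Appendix C: Proof of the lower bounds

For a measurement $E=\{E_z\}$ and a Hermitian $X$, define

$$
\mathcal I_E(X)=\sum_z\frac{\tau(E_zX)^2}{\tau(E_z)} .
$$

This is a positive semidefinite quadratic form in $X$, and $\mathcal I_E(X)\le\|X\|_2^2$ by Cauchy–Schwarz.

### 1. The random Hamiltonian

Put $d=2k-1$ and $m=\lfloor(n-1)/d\rfloor$. From the $n$ Majoranas $\gamma_{2j-1}$, choose $d$ disjoint classes of size $m$ and one further Majorana $\gamma_\star$. Let $\Gamma_{\mathbf a}$, for $\mathbf a\in[m]^d$, be the Hermitian monomials with one factor from each class. For real $g$, set

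$$
A=\sum_{\mathbf a}g_{\mathbf a}\Gamma_{\mathbf a},\qquad X=iA\gamma_\star .
$$

Then $X\in\mathcal L_{2k}$ and $X^2=A^2$. For $R\subseteq[d]$ and $\mathbf c\in[m]^R$, let $A_{R,\mathbf c}$ be the part of $A$ with $\mathbf a_R=\mathbf c$. Disjoint odd monomials anticommute, and so cancel in $A^2$. Inclusion–exclusion over the positions at which two monomials agree gives

$$
A^2=\sum_{R\ne\emptyset}(-1)^{|R|+1}\sum_{\mathbf c}A_{R,\mathbf c}^2\le\sum_{R\ne\emptyset}\sum_{\mathbf c}A_{R,\mathbf c}^2 .\tag{C1}
$$

Let $\kappa_j$ be the best constant in $\|A\|_\infty^2\le\kappa_j\|g\|_F^2$ for such polynomials with $j$ classes. Then $\kappa_0=1$, and expanding in one class gives $\kappa_j\le m\kappa_{j-1}$. For odd $j$, Eq. (C1) gives $\kappa_j\le2^j\max_{i<j}\kappa_i$. By induction, $\kappa_d\le Cm^{k-1}$. Taking $g_{\mathbf a}=\operatorname{Tr}(\sigma\,i\Gamma_{\mathbf a}\gamma_\star)$ shows that every state $\sigma$ satisfies

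$$
\sum_{\mathbf a}\operatorname{Tr}(\sigma\,i\Gamma_{\mathbf a}\gamma_\star)^2\le Cm^{k-1}.\tag{C2}
$$

This is a bound on the commutation index of Ref. [7].

**Lemma 4.** *Let the $g_{\mathbf a}$ be independent standard Gaussians. With probability tending to one as $n\to\infty$:*

*(i) $m^d/2\le\|X\|_2^2\le\|X\|_\infty^2\le Cm^d$;*

*(ii) $|\langle g,v_1\otimes\cdots\otimes v_d\rangle|\le C\sqrt m$ for all unit vectors $v_i$;*

*(iii) for all $q\ge0$, every measurement $E$ implemented with $q$ gates has $\mathcal I_E(X)\le C(n^{k-1}+q\log n)$.*

*Proof.* (i) The first inequality is the law of large numbers. For the last, fix $R\neq\emptyset$ and put $L=m^{|R|}$. The $L$ matrices $Y_{\mathbf c}=A_{R,\mathbf c}^2/m^{d-|R|}$ are independent. Expanding in pairings of the Gaussians gives $\|\mathbb EY_{\mathbf c}^j\|_\infty\le(2j-1)!!$, and hence $\mathbb E\,e^{Y_{\mathbf c}/4}\le\sqrt2$. The matrix Laplace bound [25, Theorem 3.6] gives

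$$
\Pr\Big[\Big\|\sum_{\mathbf c}Y_{\mathbf c}\Big\|_\infty\ge s\Big]\le e^{-s/4}\operatorname{Tr}\exp\Big(\sum_{\mathbf c}\log\mathbb E\,e^{Y_{\mathbf c}/4}\Big)\le e^{-s/4}\,2^{n+L/2}.
$$

Take $s=4(n+L)\le CL$, and apply Eq. (C1).

(ii) This is a union bound over a $1/(2d)$-net of each sphere, with $e^{Cm}$ tuples in total.

(iii) For fixed $E$, applying Eq. (C2) to the states $E_z/\operatorname{Tr}E_z$ gives $\mathbb E\,\mathcal I_E(X)\le Cm^{k-1}$. The function $g\mapsto\mathcal I_E(X)^{1/2}$ is 1-Lipschitz. It therefore exceeds $Cm^{(k-1)/2}+s$ with probability at most $e^{-s^2/2}$.

Let $1\le q\le m^d$. A circuit of $q$ gates touches at most $2q$ ancillas, so there are at most $(n+2q)^{2q}$ layouts. Discretising each gate gives $e^{Cq\log n}$ circuits that approximate every such circuit to within $\delta=m^{-d}$ in operator norm. A union bound over these circuits and over $q$, with $s^2$ a large multiple of $q\log n$, proves (iii) on the nets.

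To pass to all circuits, note that

$$
\mathcal I_E(X)=\max_{|f|\le\|X\|_\infty}\sum_z\big(2f(z)\,\tau(E_zX)-f(z)^2\,\tau(E_z)\big).
$$

Changing the circuit by $\delta$ changes each expression being maximised by at most $6\delta\|X\|_\infty^2\le C$. Finally, $q=0$ is covered by $q=1$, and $q>m^d$ is covered by (i). ∎

Fix $g$ with these properties.

**Lemma 5.** *For $k=2$, every adaptive Gaussian measurement has $\mathcal I_E(X)\le Cn^2$.*

*Proof.* Perform the measurement on the unprimed half of the mirror state. Outcome $z$ has probability $\tau(E_z)$. Let $X'$ be $X$ written in the primed Majoranas. It commutes with every step of the measurement, and $X'|\Phi\rangle=X|\Phi\rangle$ because $X$ is quartic. Its final expectation given $z$ is therefore $\tau(E_zX)/\tau(E_z)$, so $\mathcal I_E(X)=\mathbb E\langle X'\rangle^2$.

The conditional state remains Gaussian [26]. Let $\omega_j$ be the covariance matrix of the primed Majoranas after $j$ steps, and let $\omega$ be its final value. This is a martingale starting from zero, so its increments $\Delta_j$ satisfy

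$$
\sum_j\mathbb E\|\Delta_j\|_F^2=\mathbb E\|\omega\|_F^2\le N .
$$

Unitary steps have $\Delta_j=0$. Suppose instead that $i\gamma_p\gamma_q$ is measured, in a state with full covariance matrix $\Sigma$. By Wick's theorem, $(\Delta_j)_{\mu\nu}$ is proportional to $\Sigma_{\mu p}\Sigma_{\nu q}-\Sigma_{\mu q}\Sigma_{\nu p}$. Thus $\Delta_j$ has rank at most two.

Let $g(\omega)$ be the vector obtained by contracting two specified indices of $g$ with the corresponding block of $\omega$. Lemma 4(ii) and the rank bound give $|g(\Delta_j)|^2\le Cm\|\Delta_j\|_F^2$. Orthogonality of martingale increments then gives $\mathbb E|g(\omega)|^2\le CmN$.

By Wick's theorem, $\langle X'\rangle$ is a sum of three inner products, each between one such vector $g(\omega)$ and part of the row of $\omega$ belonging to $\gamma'_\star$. That row has length at most one, which proves the lemma. ∎

### 2. Theorems 1(b) and 2(b), and the lower bound in Theorem 3

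Let $\bar X$ be the average of $e^{i\phi\hat N}Xe^{-i\phi\hat N}$ over $\phi$, where $\hat N$ is the number operator. Each monomial of $X$ expands into $4^k$ orthogonal products of creation and annihilation operators, of which $\binom{2k}k$ survive. Hence $\|\bar X\|_2^2=4^{-k}\binom{2k}k\|X\|_2^2$, while $\|\bar X\|_\infty\le\|X\|_\infty$. Put $H=\bar X/\|\bar X\|_\infty$. It conserves particle number, lies in $\mathcal L_{2k}$, and has $\|H\|_2^2\ge c$.

The rotation $e^{i\phi\hat N}$ is Gaussian. It also costs no extra gates, since each of its single-qubit factors can be absorbed into the first gate on that qubit or into the final measurement. By convexity, Lemmas 4(iii) and 5 therefore hold for $\bar X$. Thus

$$
\mathcal I_E(H)\le\min\Big\{1,\ C\,\frac{n^{k-1}+q\log n}{n^{2k-1}}\Big\}\tag{C3}
$$

for circuits of $q$ gates. For $k=2$, adaptive Gaussian measurements have $\mathcal I_E(H)\le C/n$.

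Let $s=2\varepsilon/\|H\|_2^2$, which is at most $1/2$ for small $\varepsilon$. The states $\rho_\pm=2^{-n}(1\pm sH)$ have energies $\pm2\varepsilon$, so a protocol of precision $\varepsilon$ distinguishes them with probability at least $2/3$. By Pinsker's inequality, its two transcript distributions have relative entropy at least $2/9$. One shot, with outcome distributions $P_\pm$, contributes at most

$$
\sum_z\frac{(P_+(z)-P_-(z))^2}{P_-(z)}\le8s^2\,\mathcal I_E(H).
$$

By the chain rule, the expected sum of $\mathcal I_E(H)$ over all shots, on input $\rho_+$, is at least $c/\varepsilon^2$. This proves Theorem 2(b). For an $(\mathsf S,G)$-protocol, Eq. (C3) gives both $\mathsf S\ge c/\varepsilon^2$ and $\mathsf S(n^{k-1}+G\log n)\ge cn^{2k-1}/\varepsilon^2$, which is Theorem 1(b).

Finally, the coefficients of a rotated monomial $P$ are determinants of the entries of its vectors. Lemma 4(ii) therefore gives $|\tau(XP)|\le(2k)!\,C\sqrt m$. Hence

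$$
cm^d\le\tau(X\bar X)\le C\sqrt m\,\lambda(\bar X).
$$

Dividing by $\|\bar X\|_\infty\le Cm^{d/2}$ gives $\lambda(H)\ge cn^{k-1}$. ∎

## Appendix D: Removing the logarithms at degree four

Here we prove Proposition 3 for $k=2$. We sort the directions in each colour by importance, and then apply Lemma 2 to a product of rotations taken in that order. Assume $T\neq0$. For any tensor $X$, write $\mu_i(X)=X_{[i]}X_{[i]}^\top$.

*Step 1: levels.* Let $t_l=2^{-l}\|T\|_F$ and $V_0^i=\mathbb R^{\mathcal C_i}$. Let $T_l$ be the orthogonal projection of $T$ onto $\bigotimes_iV_l^i$, where the subspaces are defined recursively. For $l\ge1$, compress

$$
P^i_l=\sum_{j<l}\mu_i(T_j)/t_j
$$

to $V^i_{l-1}$, and let $V^i_l$ be the span of the eigenvectors with eigenvalue at most $t_l$. As quadratic forms on $V_l^i$, we have $\mu_i(T_l)\le\mu_i(T_{l-1})\le t_{l-1}t_l$. Therefore

$$
\mu_i(T_l)\le2t_l^2,\qquad\sum_{j\le l}\mu_i(T_j)/t_j\le3t_l\quad\text{on }V^i_l .\tag{D1}
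$$

These bounds also hold for $l=0$. The subspaces eventually stabilise, so Eq. (D1) forces $T_l=0$ for large $l$.

Put $\nu=\sum_l\|T_l\|_F^2/t_l$ and $r^i_l=\dim V^i_{l-1}-\dim V^i_l$. The removed subspaces are mutually orthogonal, so $\sum_lt_lr^i_l\le\operatorname{Tr}P^i_\infty=\nu$. Projecting one colour at a time splits $T_{l-1}-T_l$ into four tensors. The $i$th has Frobenius norm at most $\|T_{l-1}\|_F$, and rank at most $r_l^i$ when flattened along colour $i$. By Cauchy–Schwarz,

$$
\|T\|_*\le\sum_{i=1}^4\sum_{l\ge1}\sqrt{r^i_l}\,\|T_{l-1}\|_F\le4\sqrt2\,\nu .\tag{D2}
$$

Let $D^i_l$ be $T_l$ with colour $i$ projected onto $V^i_l\ominus V^i_{l+1}$. Summation by parts gives

$$
\nu\le2\sum_l\frac{\|T_l\|_F^2-\|T_{l+1}\|_F^2}{t_l}\le2\sum_{i=1}^4\sum_l\frac{\|D^i_l\|_F^2}{t_l}.
$$

After reordering the colours, we may assume that $\nu_1:=\sum_l\|D^1_l\|_F^2/t_l\ge\nu/8$.

*Step 2: generators.* Choose orthonormal bases of the spaces $V^1_l\ominus V^1_{l+1}$, and list their vectors as $a=1,\dots,L$ in order of increasing level $l$. For $a$ of level $l$, put $t(a)=t_l$, and let $b_a$ be the contraction of $T_l$ with that vector. Thus $b_a$ lies in $\mathcal V_l=V^2_l\otimes V^3_l\otimes V^4_l$. We identify a three-index tensor $x$ with the Hermitian operator $i\sum x_{bcd}\gamma_b\gamma_c\gamma_d$, which preserves inner products. Then $b_a$ is the projection of $B_a$ onto $\mathcal V_l$, and $\|b_a\|_2\le\sqrt2\,t(a)$ by Eq. (D1).

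The matrix $\Omega=\sum_ab_ab_a^\top/t(a)$ has trace $\nu_1$. Compress it to $\mathcal V_l$, and let $F_l$ be the spectral projection onto eigenvalues above $8t_l$. For $a$ of level $l$, set

$$
K_a=(1-F_l)b_a/t_l,\qquad\sigma=\sum_at(a)\|K_a\|_2^2=\sum_a\langle b_a,K_a\rangle .
$$

By Eq. (D1), the sum of $\|F_lb_a\|_2^2$ over level $l$ is at most $2t_l^2\operatorname{rank}F_l$. By interlacing, $\operatorname{rank}F_l$ is at most the number of eigenvalues $\xi$ of $\Omega$ above $8t_l$. Hence

$$
\nu_1-\sigma\le\sum_\xi\ \sum_{l:\,t_l<\xi/8}2t_l\le\sum_\xi\frac\xi2=\frac{\nu_1}2 .
$$

So $\sigma\ge\nu/16$. By Eq. (D2), it remains to show that $\sigma\le C\|H_T\|_\infty$.

*Step 3: anticommutators.* For three-index tensors $x$ and $y$,

$$
\|\{x,y\}\|_2^2\le4\langle x,y\rangle^2+16\sum_{i=2}^4\operatorname{Tr}\big[\mu_i(x)\mu_i(y)\big].\tag{D3}
$$

Indeed, only pairs of monomials that agree in one or three colours contribute. Agreement in all three gives the scalar $2\langle x,y\rangle$. Agreement in colour $i$ alone gives twice a quartic polynomial, each of whose coefficients is a signed sum of four entries of the contraction of $x$ and $y$ over colour $i$. That contraction has squared norm $\operatorname{Tr}[\mu_i(x)\mu_i(y)]$. The four contributions are orthogonal, which proves Eq. (D3).

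In particular, $\|\{K_a,K_a\}\|_2\le8\|K_a\|_2^2$. Now let $j$ have level $l$. Then $K_j\in\mathcal V_l$ and $\langle K_j,\Omega K_j\rangle\le8t_l\|K_j\|_2^2$. Also $\sum_{a<j}\mu_i(b_a)/t(a)\le3t_l$ on $V^i_l$, by Eq. (D1). Hence

$$
\sum_{a<j}\frac{\|\{K_j,b_a\}\|_2^2}{t(a)}\le(32+144)\,t(j)\|K_j\|_2^2 .
$$

Writing $e_a^2=\sum_{j>a}\|\{K_j,b_a\}\|_2^2$, we conclude that

$$
\sum_ae_a^2/t(a)\le176\,\sigma .\tag{D4}
$$

*Step 4: the state.* Let $J_a=i\gamma_aK_a$ and $\delta_a=[J_a,\cdot\,]$. The map $\delta_a$ is self-adjoint for the trace inner product. It satisfies $i\delta_a\gamma_a=2K_a$, and $\delta_j\gamma_a=0$ for $j\ne a$. For a three-index tensor $x$, it satisfies $\delta_ax=i\gamma_a\{K_a,x\}$.

Let $\theta>0$. Take independent $s_a$ equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and put

$$
U=e^{i\theta s_LJ_L}\cdots e^{i\theta s_1J_1}.
$$

Set $s_a=0$ on any remaining basis vectors of colour 1. Then

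$$
\mathbb E\big[s_aU\gamma_aU^\dagger\big]=M_L\cdots M_{a+1}X_a,\qquad M_j=\frac{1+\cos\theta\delta_j}2,\qquad X_a=\frac i2\sin(\theta\delta_a)\gamma_a .
$$

If $a$ has level $l$, this operator involves only Majoranas from colour 1 and from $V^2_l,V^3_l,V^4_l$. It therefore has the same overlap with $B_a$ as with $b_a$. Lemma 2 gives

$$
\|H_T\|_\infty\ge\sum_a\langle M_{a+1}\cdots M_Lb_a,\,X_a\rangle .\tag{D5}
$$

The inequalities $|\sin x|\le|x|$ and $|\sin x-x|\le x^2/2$ give

$$
\|X_a\|_2\le\theta\|K_a\|_2,\qquad\|X_a-\theta K_a\|_2\le4\theta^2\|K_a\|_2^2 .
$$

To control the product of the $M_j$ we use a form of the quantum union bound [27]. For $0\le M\le1$, convexity in each eigenspace gives

$$
\|(1-M)x+My\|_2^2\le\langle x,(1-M)x\rangle+\|y\|_2^2 .
$$

Since $x-M(x-y)=(1-M)x+My$, this can be iterated along the product. Using $1-M_j\le\theta^2\delta_j^2/4$, we obtain

$$
\|b_a-M_{a+1}\cdots M_Lb_a\|_2^2\le\sum_{j>a}\langle b_a,(1-M_j)b_a\rangle\le\frac{\theta^2e_a^2}4 .
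$$

Substituting these bounds into Eq. (D5), and then using Cauchy–Schwarz with Eq. (D4), gives

$$
\|H_T\|_\infty\ge\theta\sigma-4\sqrt2\,\theta^2\sigma-\frac{\theta^2}2\sum_a\|K_a\|_2\,e_a\ge(\theta-13\theta^2)\,\sigma .
$$

Taking $\theta=1/26$ gives $\sigma\le52\|H_T\|_\infty$, which completes the proof of Proposition 3. ∎
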